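# Breakpoints of Robustness Functions in Planar Graphs and Minor-Closed Classes of Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *continuous robustness function* of a matroid tells how far a given budget can drive up the weight of a minimum weight base, when raising the weight of an element has a fixed positive cost per unit. Frederickson and Solis-Oba proved that it has at most $mn$ breakpoints, where $m$ is the number of elements and $n$ is the rank. They knew of no graph with more than $m$.

For planar graphs, both estimates are improved by polynomial factors. For all $n\ge2$ and $m\ge4n$, a planar multigraph with $\Omega(mn^{1/2})$ breakpoints is constructed, and every planar multigraph is shown to have $O(mn^{3/4})$. For simple planar graphs the bounds are $\Omega(n^{3/2})$ and $O(n^{7/4})$.

For minor-closed classes of matroids representable over a fixed finite field, a trichotomy is proved. The largest number of breakpoints is (1) $O(m)$ if the class omits a fan, (2) $\Theta(m\log m)$ if it contains all fans but omits a planar graph, and (3) $\Omega(m^{3/2})$ if it contains all planar graphs.

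## 1 INTRODUCTION

Let $M=(E,\mathcal I,w,c)$ be a matroid in which each element $e$ has a weight $w(e)\ge0$ and a cost $c(e)>0$. Raising the weight of $e$ by $\delta$ costs $c(e)\delta$. The *robustness function* $F_M(b)$ is the largest increase in the weight of a minimum weight base that a budget $b$ can buy. For a graphic matroid, it describes how badly a minimum spanning tree can deteriorate when many edges change at once.

Frederickson and Solis-Oba [8] showed that $F_M$ is concave and piecewise linear, and their algorithm *uplift* traces it from left to right. Their running times for graphic, transversal and scheduling matroids all contain the factor $mn$, which is also their bound on the number of breakpoints. They suspected that this bound is too large, and reported that none of their graphs had more than $m$ breakpoints [8, Section 7.2]. In this paper we study how far the bound can be lowered when the structure of the matroid is restricted.

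### 1.1 Classes of Matroids

Throughout, $m$ is the number of elements and $n\ge1$ is the rank, so a connected graph has $n+1$ vertices. Graphs may have parallel edges unless they are called simple, and we identify a graph with its graphic matroid. A *fan* consists of a path and one more vertex adjacent to every vertex of the path.

A class of matroids is *minor-closed* if it is closed under isomorphism, restriction and contraction. Planar graphs, series-parallel graphs and graphs of bounded treewidth give such classes, and they are representable over every field. Logarithms are to base 2.

### 1.2 Overview of Results

#### 1.2.1 Planar Graphs

For all $n\ge2$ and $m\ge4n$ we construct a planar graph whose robustness function has at least $m\sqrt n/40$ breakpoints (Theorem 3.1). Subdividing its edges gives simple planar graphs with $\Omega(n^{3/2})$ breakpoints. Thus *uplift* can need $\Omega(m\sqrt n)$ iterations on planar graphs, and any algorithm that lists the breakpoints can need that much time. The costs in this example are exponentially large, but have polynomially many bits.

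In the other direction, every planar graph has $O(mn^{3/4})$ breakpoints (Theorem 4.2). So for planar graphs the bound $mn$ can be reduced by a factor of order $n^{1/4}$, and cannot be reduced by more than order $n^{1/2}$. We do not determine the exact exponent. We also show that every graph has $O(m^2/\log m)$ breakpoints (Theorem 4.1), so $mn$ is not tight for graphs with $m=o(n\log n)$.

#### 1.2.2 Minor-Closed Classes

When $n\ge2$ is a power of two, a fan with $2n-1$ edges can have at least $\frac n2\log n+n-1$ breakpoints (Theorem 5.1). For instance, a simple graph with 15 edges can have at least 19.

Over a fixed finite field, our two examples are the only obstructions to linear and to nearly linear bounds (Theorem 5.2). A minor-closed class has an $O(m)$ bound exactly when it omits some fan, and an $O(m\log m)$ bound exactly when it omits some planar graph. No such class has a growth rate strictly between $m$ and $m\log m$, or strictly between $m\log m$ and $m^{3/2}$.

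### 1.3 Related Work

The robustness function is studied in [8, 9, 10], and an $O(m)$ bound for partition matroids is proved in [8]. Baïou and Barahona [1] treat the spanning tree case by linear programming, and Jüttner [16] evaluates functions of this kind by Lagrangian relaxation and parametric search. We know of no published example with superlinearly many breakpoints, and of no published improvement on $mn$ for planar graphs or for bounded treewidth.

In the *parametric* minimum weight base problem, each weight is a prescribed linear function of one parameter. That problem has $O(mn^{1/3})$ breakpoints for every matroid [4], and Eppstein [5] constructed graphs with $\Omega(m\log n)$. Theorem 3.1 shows that the robustness function of a planar graph can be more complex than the parametric function of any matroid of the same size and rank.

Several of our tools are known. Section 2 combines the Lagrangian viewpoint with the theory of principal partitions [11]. The fan example uses the non-negative discrepancy of the bit-reversal point set [12], with a proof by positive correlation as in [14]. Counting breakpoints over a balanced tree decomposition goes back to Fernández-Baca and Slutzki [7]. The planar upper bound uses the recursive divisions of Klein, Mozes and Sommer [17], and crossing parities like the homology signatures of [6]. The classification uses the excluded-minor theorems of [13] and [15].

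### 1.4 Presentation Overview

Section 2 turns the counting of breakpoints into a question about inserting elements one at a time. Section 3 gives the planar example, and Section 4 the upper bounds for graphs. Section 5 treats fans and minor-closed classes. Section 6 lists open problems.

## 2 Matroid Preliminaries

### 2.1 Critical Values

Let $\operatorname{rk}$ be the rank function of $M$. Number the elements so that $w(e_1)\le\dots\le w(e_m)$, and let $E_t=\{e_1,\dots,e_t\}$. We think of $e_t$ as arriving at *time* $t$. For $d>0$ define
$$g_d(A)=c(A)-d\cdot\operatorname{rk}(A),\qquad \varphi_t(d)=\max_{A\subseteq E_t}g_d(A).$$
The function $\varphi_t$ is convex and piecewise linear. Since $g_d$ is supermodular, there is a smallest maximizer $A_t^-(d)$ and a largest maximizer $A_t^+(d)$. Since costs are positive, a maximizer contains every element of $E_t$ that it spans.

We call $d$ *critical at time $t$* if $A_t^-(d)\ne A_t^+(d)$, or equivalently, if $\varphi_t$ changes slope at $d$. The set $A_t^+(d)-A_t^-(d)$ is then the *layer* of $d$. Let $\sigma$ be the smallest critical value at time $m$; for a graph, this is its strength [2]. The set $E$ is a maximizer at time $m$ if and only if $d\le\sigma$.

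**Lemma 2.1**

1. *$A_t^+(d)\subseteq A_{t+1}^+(d)$.*
2. *If $d<d'$, then $A_t^+(d')\subseteq A_t^-(d)$. In particular, the layers at time $t$ are disjoint.*
3. *If $E_t$ contains a base of $M$ whose elements all cost more than $d$, then every critical value at time $t$ exceeds $d$.*

**Proof.** For (1), let $A=A_t^+(d)$ and $B=A_{t+1}^+(d)$. Then $g_d(A\cup B)-g_d(B)\ge g_d(A)-g_d(A\cap B)\ge0$, so $A\subseteq B$.

For (2), let $A=A_t^+(d')$ and $B=A_t^-(d)$. Then
$$\frac{c(A-B)}{d'}\ge\operatorname{rk}(A)-\operatorname{rk}(A\cap B)\ge\operatorname{rk}(A\cup B)-\operatorname{rk}(B)\ge\frac{c(A-B)}{d},$$
so $A-B$ is empty.

For (3), adding an element of cost more than $d$ always increases $g_d$. Every maximizer thus contains the base, and so equals $E_t$. The same holds for all smaller values of $d$. □

### 2.2 Breakpoints

**Lemma 2.2** *The number of breakpoints of $F_M$ equals the number of values $d<\sigma$ that are critical at some time $t<m$ with $w(e_t)<w(e_{t+1})$.*

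**Proof.** By [8, Lemmas 4.2 and 4.3], $F_M$ is concave and has finitely many linear pieces. It is unbounded, so we can write its slopes as $1/d_1>\dots>1/d_{p+1}>0$, where $p$ is the number of breakpoints. The function
$$\Psi(d)=\sup_{b\ge0}\,\bigl(dF_M(b)-b\bigr)$$
is finite exactly for $d\le d_{p+1}$. Below $d_{p+1}$ it changes slope exactly at $d_1,\dots,d_p$.

We now compute $\Psi$. The weight of a minimum weight base is
$$\mu(w)=\int_0^\infty\bigl(n-\operatorname{rk}\{e:w(e)\le\theta\}\bigr)\,d\theta .$$
For weights $w'\ge w$, let $S_\theta=\{e:w(e)\le\theta\}$ and $S'_\theta=\{e:w'(e)\le\theta\}\subseteq S_\theta$. Then
$$d\bigl(\mu(w')-\mu(w)\bigr)-\sum_ec(e)\bigl(w'(e)-w(e)\bigr)=\int_0^\infty\bigl(g_d(S'_\theta)-g_d(S_\theta)\bigr)\,d\theta,$$
and $\Psi(d)$ is the supremum of this quantity over $w'$.

If $d>\sigma$, some set $A$ has $g_d(A)>g_d(E)$. Raising all weights outside $A$ without bound shows that $\Psi(d)=\infty$.

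If $d\le\sigma$, put $w'(e)=\min\{w(e_t):e\in A_t^+(d)\}$. By Lemma 2.1(1), this choice maximizes the integrand for every $\theta$ at once. Hence $d_{p+1}=\sigma$, and for $d\le\sigma$,
$$\Psi(d)=\sum_{t<m}\bigl(w(e_{t+1})-w(e_t)\bigr)\bigl(\varphi_t(d)-g_d(E_t)\bigr).$$
A sum of convex functions changes slope exactly where one of its terms does. □

### 2.3 Generic Costs

For our upper bounds, we fix the order of the elements and count all values that are critical at some time. A strict inequality $\varphi_t(d-\varepsilon)+\varphi_t(d+\varepsilon)>2\varphi_t(d)$ survives a small perturbation of the costs, so such a perturbation cannot decrease the count. In upper bound proofs we may therefore take the costs to be *generic*, that is, linearly independent over the rationals.

Recall that a matroid is *connected* if its ground set cannot be split into two non-empty parts whose ranks add up to the rank of the whole.

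**Lemma 2.3** *Let the costs be generic, and let $d$ be critical at time $t$. Then $A^-=A_t^-(d)$ and $A^+=A_t^+(d)$ are the only maximizers, and the minor $(M|A^+)/A^-$ is connected.*

**Proof.** For every maximizer $A$, the number $c(A-A^-)$ is an integer multiple of $d$, and hence a rational multiple of $c(A^+-A^-)$. So $A$ is $A^-$ or $A^+$.

Suppose that the layer splits into non-empty parts $D_1,D_2$ with additive rank in the minor. Then $g_d(A^-\cup D_1)+g_d(A^-\cup D_2)=g_d(A^-)+g_d(A^+)$, so $A^-\cup D_1$ is a third maximizer, a contradiction. □

### 2.4 Balanced Assignments

Both of our examples have the following form. The first $n$ edges form a spanning tree $T$. Each $f\in T$ has cost $\Lambda+a(f)$, where the *offset* $a(f)$ may be negative, and
$$\Lambda>c(E-T)+\max_f|a(f)|.$$
The *path* of a non-tree edge is the path in $T$ between its ends.

An *assignment* at time $t\ge n$ divides the cost of each edge of $E_t-T$ into non-negative shares, which are given to edges of its path. The *load* $\ell(f)$ of a tree edge is its offset plus the shares it receives. The assignment is *balanced* if each non-tree edge gives positive shares only to edges of minimum load on its path.

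**Lemma 2.4** *Given a balanced assignment at time $t$, the critical values at time $t$ are exactly the numbers $\Lambda+\ell(f)$ with $f\in T$.*

**Proof.** Let $C=c(E-T)$. All the numbers $\Lambda+\ell(f)$ exceed $C$, and by Lemma 2.1(3) so do all critical values. It suffices to prove that, for $d>C$,
$$\varphi_t(d)=\sum_{f\in T}\max\{0,\Lambda+\ell(f)-d\}.$$

A maximizer $A$ satisfies $\operatorname{rk}(A)=|A\cap T|$, since otherwise $g_d(A)\le g_d(A\cap T)+C-d$. So $A$ contains the path of each of its non-tree edges, and $g_d(A)\le\sum_{f\in A\cap T}(\Lambda+\ell(f)-d)$. This proves one inequality.

For the other, let $T_d=\{f:\Lambda+\ell(f)>d\}$, and let $A$ consist of the edges of $E_t$ spanned by $T_d$. By balance, a non-tree edge outside $A$ gives nothing to $T_d$. Hence $g_d(A)=\sum_{f\in T_d}(\Lambda+\ell(f)-d)$. □

## 3 Lower Bound for Planar Graphs

The example is a grid with about $\sqrt n$ rows and columns. Each column has a supply, which it spreads evenly over the rows still available to it. A single new edge makes a whole row unavailable, and so changes the load in every column. When the rows have been used up, we enlarge the supplies until they overtake the edges that blocked the rows, and start again.

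### 3.1 The Construction

Fix integers $k,P\ge1$, and let $\gamma=2k(k+1)$. For $1\le p\le P$ and $1\le s\le k$ define
$$x_{p,s}=(k^2+k-s)\gamma^p,\qquad y_p=k\gamma^{p+1},\qquad W=2k^2\gamma^P,$$
and put $x_{0,s}=y_0=0$. For $1\le i\le k$ we have
$$y_{p-1}\ \le\ k\gamma^p\ \le\ \frac{x_{p,s}}{i}\ <\ 2k^2\gamma^p\ =\ \frac{y_p}{k+1}.\tag{1}$$

The vertices are a root $o$ and the pairs $(j,s)$ with $1\le j\le k$ and $1\le s\le k+1$. *Row* $j$ is the path $o,(j,1),\dots,(j,k+1)$, and $f(j,s)$ is its $s$th edge. The edges arrive in the following order.

1. The rows, which form the tree $T$. The offset of $f(j,s)$ is $-W$ if $j<k$ and $s\le k$, and is 0 otherwise.
2. For all $j<k$ and $s\le k$, a *rung* of cost $W$ between $(j,s)$ and $(j+1,s)$.
3. The edges of *phases* $p=1,\dots,P$. Phase $p$ has two steps:
   - For $s=1,\dots,k$, add a *supply edge* of cost $x_{p,s}-x_{p-1,s}$ between $o$ and $(1,s)$.
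   - For $j=k,k-1,\dots,2$, add a *blocking edge* of cost $y_p-y_{p-1}$ between $o$ and $(j,k+1)$.

Deleting $o$ leaves a subgraph of a grid, and all neighbors of $o$ lie on the outer face of that grid. Hence the graph is planar.

For $1\le i\le k$, let *stage* $(p,i)$ be the time in phase $p$ at which its supply edges and its blocking edges for rows $j>i$ have arrived. At that time:

- the supply edges at $(1,s)$ have total cost $x_{p,s}$;
- the blocking edges of a row $j>i$ have total cost $y_p$;
- the blocking edges of a row $j\le i$ have total cost at most $y_{p-1}$.

**Lemma 3.1** *At stage $(p,i)$, the value $\Lambda+x_{p,s}/i$ is critical for each $s=1,\dots,k$.*

**Proof.** We use the following assignment.

- A supply edge at $(1,s)$ gives its whole cost to $f(1,s)$.
- For $j<i$, the rung between $(j,s)$ and $(j+1,s)$ gives $(i-j)x_{p,s}/i$ to $f(j+1,s)$, and the rest to $f(j,s)$. This is possible because $x_{p,s}<W$. For $j\ge i$, it gives everything to $f(j,s)$.
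- A blocking edge of a row $j>i$ is divided equally among the $k+1$ edges of that row. A blocking edge of a row $j\le i$ gives everything to $f(j,k+1)$.

The offsets cancel the costs of the rungs. In a row $j\le i$, the edge $f(j,s)$ with $s\le k$ therefore has load
$$\frac{(i-j+1)x_{p,s}}i-\frac{(i-j)x_{p,s}}i=\frac{x_{p,s}}i,$$
and the last edge has load at most $y_{p-1}$. In a row $j>i$, every edge has load $y_p/(k+1)$. Since $x_{p,s}$ decreases with $s$, it follows from (1) that loads never increase along a row as we move away from $o$.

The path of a supply edge or a blocking edge is an initial part of a row. Such an edge gives either to the last edge of its path, or to a row of equal loads, so it satisfies the balance condition.

The path of a rung consists of the first $s$ edges of rows $j$ and $j+1$, so its minimum load is attained at $f(j,s)$ or $f(j+1,s)$. These two loads are equal unless $j=i$. In that case $f(j,s)$ has the smaller load by (1), and it receives the whole cost. The assignment is thus balanced, and Lemma 2.4 applies. □

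For example, take $k=2$. At stage $(1,2)$ both rows have loads $30,24,0$. One blocking edge of cost 288 then changes them to $60,48,0$ in the first row and $96,96,96$ in the second. At stage $(2,2)$ both rows begin with $360,288$, and the cost of the blocking edge has moved to the last edge of its row.

### 3.2 Counting the Breakpoints

**Theorem 3.1** *For all $n\ge2$ and $m\ge4n$, there is a planar multigraph of rank $n$ with $m$ edges, together with weights and positive costs, whose robustness function has at least $m\sqrt n/40$ breakpoints. There are also simple planar graphs with $O(n)$ vertices and $\Omega(n^{3/2})$ breakpoints.*

**Proof.** We first check that the $Pk^2$ numbers $x_{p,s}/i$ are distinct. By (1), different phases use disjoint ranges. Within a phase the numbers $x_{p,s}$ are distinct, and the ratio of any two is less than $1+1/k$. On the other hand, $i'/i>1+1/k$ whenever $i<i'\le k$.

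Let $k$ be the largest integer with $k(k+1)\le n$, so that $6k^2>n$. Let $P=\lfloor(m-3n)/2k\rfloor$. Since $m-3n\ge\max\{2k,m/4\}$, we have $P\ge m/(16k)$. Build the graph above, attaching pendant tree edges to $o$ to bring the rank up to $n$. This uses at most $2n+2kP\le m-n$ edges.

Complete the graph with edges parallel to tree edges, at least one for each tree edge. They arrive last, so they do not affect Lemma 3.1. Give them costs larger than all the values $\Lambda+x_{p,s}/i$. By Lemma 2.1(3), these values are then less than $\sigma$. With $w(e_t)=t$, Lemma 2.2 gives at least
$$Pk^2\ge mk/16\ge m\sqrt n/40$$
breakpoints.

For the second statement, take $m=4n$ and subdivide every edge. One half keeps the weight and cost of the edge. The other half gets weight 0 and a cost $L>\sigma$. For $d<L$, once the new halves have arrived, every maximizer contains all of them. Contracting them gives back the original graph, so the functions $\varphi_t$ change only by a linear term on $(0,L)$. Thus $\sigma$ and the critical values counted above are preserved. □

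## 4 Upper Bounds for Graphic Matroids

In this section $G=(V,E)$ is a graph with generic costs. We may assume that it is connected and has no loops.

### 4.1 The Effect of One Edge

A value $d$ is *born* at the first time $t$ at which it is critical. Then $e_t\in A_t^+(d)$, since otherwise both maximizers would already be maximizers at time $t-1$. At most one value born at time $t$ has $e_t$ in its layer. We call the others *ordinary*; they satisfy $e_t\in A_t^-(d)$.

For an ordinary value $d$ born at time $t$, let $X(d)$ and $X^+(d)$ be the vertex sets of the components containing $e_t$ in $(V,A_t^-(d))$ and $(V,A_t^+(d))$, respectively. Let $Y(d)=X^+(d)-X(d)$.

If $d<d'$ are born at the same time, then $X^+(d')\subseteq X(d)$ by Lemma 2.1(2). In particular, the sets $Y(d)$ of the values born at one time are disjoint.

**Lemma 4.1** *If $d$ is ordinary, then $Y(d)$ is non-empty and induces a connected subgraph of $G$. Every edge in the layer of $d$ at its birth has an end in $Y(d)$.*

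**Proof.** Let $d$ be born at time $t$, with maximizers $A^-,A^+$ and layer $D$. By Lemma 2.3, $D$ lies in the edge set $K$ of one component of $(V,A^+)$.

Suppose that $e_t\notin K$. On subsets of $A^+$, the function $g_d$ is additive over components, so both $K$ and $K-D$ maximize it among subsets of $K$. Let $B=A_{t-1}^+(d)\subseteq A^+$. Then $B\cup K$ and $(B\cup K)-D$ are both maximizers at time $t-1$, contrary to the choice of $t$.

So $D$ lies inside $X^+(d)$. No edge of $D$ has both ends in $X(d)$, since $A^-$ does not span it. Hence every edge of $D$ meets $Y(d)$.

Finally, suppose that $Y(d)$ splits into two non-empty parts with no edge between them. Each part is joined to $X(d)$ by $A^+$ and not by $A^-$, so each meets an edge of $D$. This splits $D$ into two non-empty sets which, after $A^-$ is contracted, share only the vertex $X(d)$. That contradicts Lemma 2.3. □

**Theorem 4.1** *The robustness function of a graph with $m\ge2$ edges and positive costs has $O(m^2/\log m)$ breakpoints.*

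**Proof.** Assume that $m\ge16$, and let $k=\lfloor\frac14\log m\rfloor$. At each time, at most $2m/k$ ordinary values are born for which more than $k$ edges meet $Y(d)$.

For any other ordinary value, explore the connected set $Y(d)$ from one of its vertices, examining incident edges in a fixed order. For each edge, record whether both its ends are in $Y(d)$, and whether it is in the layer $D$. The starting vertex and these at most $2k$ bits determine $D$. Also, $d=c(D)/j$ for an integer $1\le j\le k$. The number of critical values is therefore at most
$$m+2m^2/k+(n+1)k4^k=O(m^2/\log m).\qquad\Box$$

The next lemma compares values born at possibly different times.

**Lemma 4.2** *Let $d<d'$ be ordinary values born at times $t$ and $t'$, in either order. Let $S$ be the set of ends of the edges $e_u$ with $\min\{t,t'\}\le u\le\max\{t,t'\}$. If $Z$ is $X(d)$ or $X^+(d)$, then every component of $G[X^+(d')-Z]$ contains a vertex of $S$.*

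**Proof.** Let $B$ be the maximizer for $d$ at time $t$ that has $Z$ as a component, and let $A=A_{t'}^+(d')$. Suppose that a component $K$ of $G[X^+(d')-Z]$ avoids $S$. Let $K_1,\dots,K_p$ be its non-empty intersections with the components of $(V,B)$. Let $J$ be the set of edges of $A-B$ that have an end in $K$.

An edge of $A$ with one end in $K$ has its other end in $K\cup Z$. If the edge also belongs to $B$, both ends are in the same $K_i$. Thus no edge of $A-J$ leaves any $K_i$. The set $X^+(d')-K$ is non-empty, as it contains the ends of $e_{t'}$. So deleting $J$ from $A$ lowers the rank by at least $p$. Since $A$ is a maximizer, $c(J)\ge d'p$.

Since $K$ avoids $S$, we have $J\subseteq E_t$. The edges of $J$ meet only $Z$ and $p$ other components of $(V,B)$, so adding $J$ to $B$ raises the rank by at most $p$. Since $B$ is a maximizer, $c(J)\le dp$. This contradicts $d<d'$. □

### 4.2 Planar Graphs

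Now let $G$ be planar, with $n$ larger than a suitable constant. Let $H$ be a simple plane triangulation on $V$ in which all pairs adjacent in $G$ are adjacent.

A *region* is a connected subgraph of $H$. Its *holes* are those of its faces that are not faces of $H$. Its vertices on holes are *boundary* vertices, and its other vertices are *interior*.

**Lemma 4.3 (Klein, Mozes and Sommer [17])** *There is a constant $r_0$ such that, with $r_i=4^ir_0$, there are families $\mathcal R_0,\mathcal R_1,\dots$ of regions with the following properties.*

1. *$\mathcal R_i$ consists of $O(1+n/r_i)$ regions that cover $H$. An interior vertex of one of them belongs to no other.*
2. *Each region of $\mathcal R_i$ has at most $r_i$ vertices, $O(\sqrt{r_i})$ boundary vertices, and at most 12 holes.*
3. *For $i\ge1$, each region of $\mathcal R_i$ is a union of $O(1)$ regions of $\mathcal R_{i-1}$.*

Here $\mathcal R_i$ consists of the topmost regions in the binary decomposition tree of [17] that have at most $r_i$ vertices and at most $40\kappa\sqrt{r_i}$ boundary vertices, where $\kappa$ is the constant in the cycle separator bound. Parts (1) and (2) are given by Lemmas 4, 6 and 9 of [17]. For (3), consider a region with $x$ vertices and $y$ boundary vertices. By the inequalities in [17, Section 3.2], its descendants three levels down have at most $\frac34x+\kappa\sqrt x$ vertices and at most $\frac34y+3\kappa\sqrt x$ boundary vertices. So a bounded number of levels leads from $\mathcal R_i$ to $\mathcal R_{i-1}$.

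A set $X(d)$ could meet the boundary of a region in exponentially many ways. We show that, after a few values are discarded, only quadratically many cases need to be distinguished.

Divide time into *periods* of $\tau=\lceil\sqrt n\rceil$ consecutive steps, the last possibly shorter. The *sites* of a period are the at most $2\tau$ ends of the edges that arrive during it. An *exit* of an ordinary value $d$ is a component of $H-X^+(d)$ that is adjacent to $Y(d)$ in $H$ and contains a site of the period in which $d$ is born. We call $d$ *branching* if it has at least two exits.

**Lemma 4.4** *At most $2\tau$ branching values are born at any one time.*

**Proof.** Given $Z\subseteq V$, call two sites equivalent if they are equal or lie in the same component of $H-Z$. The sets $X(d)$ and $X^+(d)$ of the values born at one time form a chain, and the equivalence becomes finer as $Z$ moves up this chain.

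Two exits of $d$ are joined through the connected set $Y(d)$ in $H-X(d)$. Hence a branching value makes the equivalence strictly finer. This can happen at most $2\tau$ times. □

A time $t$ is *local* to a region $Q$ if $e_t$ has an end interior to $Q$. We cut each period into *epochs of $Q$*. Each local time is an epoch by itself, and each maximal run of other times is an epoch.

**Lemma 4.5** *Fix $Q\in\mathcal R_i$, an epoch of $Q$, and an interior vertex $v$ of $Q$. There are $O(r_i)$ ordinary non-branching values $d$, born in this epoch, such that $Y(d)$ contains $v$ and consists of interior vertices of $Q$.*

**Proof.** If the epoch is a local time, there is at most one such value. So assume that it contains no local time. We find a path for each pair of values, give each value a label, and use the paths to show that the labels are distinct.

*The paths.* Consider two of the values, $d<d'$. Since $v\in X^+(d')-X(d)$, Lemma 4.2 gives a path $\pi$ inside $X^+(d')-X(d)$ from $v$ to an end $z$ of an edge of the epoch. We regard $\pi$ as a path in $H$. The vertex $z$ is not interior to $Q$, so $z\notin Y(d)$.

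Each maximal subpath of $\pi$ outside $Y(d)$ is adjacent to $Y(d)$ and lies in $X^+(d')-X^+(d)$. By Lemma 4.2 again, it is joined to a site without meeting $X^+(d)$. So it lies in an exit of $d$.

Discard the largest of our values. We have shown that each remaining value $d$ has an exit, which is unique; call it $C(d)$. Moreover, for remaining values $d<d'$,
$$\pi\text{ runs from }Y(d)\text{ to }C(d),\text{ stays in }Y(d)\cup C(d),\text{ and avoids }C(d').\tag{2}$$

*The labels.* Call an edge of $H$ *inner* if both its faces are faces of $Q$. All edges at an interior vertex are inner.

Both $C(d)$ and its complement are connected in $H$. So the edges leaving $C(d)$ form a simple cycle in the dual of $H$. Each of them goes to $X(d)$ or to $Y(d)$. Those going to $Y(d)$ are consecutive on the cycle. Otherwise the disjoint connected sets $X(d)$ and $Y(d)$, which lie on the same side of the cycle, would join two alternating pairs of its points.

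The edges going to $Y(d)$ are inner. Let $\Gamma(d)$ be the maximal run of consecutive inner edges of the cycle that contains them. It is either the whole cycle or a dual path. In the second case, each of its two end faces is a face of $Q$ with an edge on a hole. There are $O(\sqrt{r_i})$ such faces, since the edges on holes form a simple planar graph on the boundary vertices.

For each hole, fix a path in $H$ from $v$ to a vertex on that hole. The *label* of $d$ consists of the set of end faces of $\Gamma(d)$, which is empty for a cycle, and the parity of the number of edges that $\Gamma(d)$ shares with each fixed path. There are $O(r_i)$ possible labels.

*The labels are distinct.* Suppose that $d<d'$ have the same label. The symmetric difference $\Delta$ of $\Gamma(d)$ and $\Gamma(d')$ has even degree at every dual vertex, so it is a cut of $H$, possibly empty.

The part of $H$ drawn in the closure of a hole is connected and has no inner edge. It therefore lies on one side of $\Delta$. The fixed path to that hole meets $\Delta$ an even number of times, so this is the side of $v$. Since $z$ is not interior to $Q$, it lies in the closure of a hole. Hence $\pi$ has an even number of edges in $\Delta$.

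By (2), however, $\pi$ has no edge in $\Gamma(d')$. Its edges in $\Gamma(d)$ are exactly its edges between $Y(d)$ and $C(d)$, and their number is odd. This is a contradiction. □

**Theorem 4.2** *The robustness function of a planar multigraph of rank $n$, with $m$ edges and positive costs, has $O(mn^{3/4})$ breakpoints.*

**Proof.** Let $B_i$ be the set of boundary vertices of the regions in $\mathcal R_i$, and let $B_{-1}=V$. Let $h$ be the least index with $r_h\ge\sqrt n$. Then $r_h=O(\sqrt n)$ and $|B_h|=O(n^{3/4})$.

Among the values born at one time, at most one is not ordinary, at most $2\tau$ are branching, and at most $|B_h|$ have $Y(d)\cap B_h\ne\emptyset$. Over all times, these account for $O(mn^{3/4})$ values.

For any other value $d$, let $i\le h$ be the least index with $Y(d)\cap B_i=\emptyset$. The connected set $Y(d)$ lies in the interior of one region $Q\in\mathcal R_i$, and contains a vertex $v\in B_{i-1}$. By Lemma 4.3, the interior of $Q$ contains $O(\sqrt{r_i})$ vertices of $B_{i-1}$. By Lemma 4.5, each epoch of $Q$ thus accounts for $O(r_i^{3/2})$ values.

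There are $O(m/\sqrt n)$ periods, and each time is local to at most two regions of $\mathcal R_i$. The regions of $\mathcal R_i$ therefore have
$$O\Bigl(\frac m{\sqrt n}\cdot\frac n{r_i}+m\Bigr)=O\Bigl(\frac{m\sqrt n}{r_i}\Bigr)$$
epochs in all. The number of remaining values is $\sum_{i\le h}O(m\sqrt{nr_i})=O(mn^{3/4})$. Lemma 2.2 completes the proof. □

## 5 Fans and Minor-Closed Classes

### 5.1 Fans

**Theorem 5.1** *Let $n=2^h$ with $h\ge1$. The fan with $n+1$ vertices and $2n-1$ edges has weights and positive costs for which its robustness function has at least $\frac n2\log n+n-1$ breakpoints.*

**Proof.** We use the setting of Section 2.4. The tree is a path $u_0,\dots,u_n$. Its edge $f_i=u_iu_{i+1}$ has offset $\varepsilon i$, where $\varepsilon=n^{-3}$. Let $\rho(s)$ be the number obtained by reversing the $h$ binary digits of $s$. For $s=0,\dots,n-2$, in this order, add a *chord* of cost 1 between $u_{\rho(s)}$ and $u_n$. The result is a fan with center $u_n$. Give each edge a weight equal to its arrival time.

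Suppose that $t$ chords have arrived, where $0\le t\le n-1$. For $0\le i\le n$ let
$$S_t(i)=|\{s:0\le s<t,\ \rho(s)<i\}|-ti/n.$$
The sets $\{s:s<t\}$ and $\{s:\rho(s)<i\}$ are closed under changing a binary digit from 1 to 0. Kleitman's inequality [18] says that two such subsets $\mathcal A,\mathcal B$ of $\{0,1\}^h$ satisfy $|\mathcal A\cap\mathcal B|\ge|\mathcal A||\mathcal B|/2^h$. Hence $S_t(i)$ is a non-negative multiple of $1/n$.

Let $0=i_0<\dots<i_p=n$ be the zeros of $S_t$. They cut the tree into *blocks* $\{f_i:i_l\le i<i_{l+1}\}$. Let $\mu_l$ be the mean index in block $l$. We want each edge $f_i$ of this block to receive $t/n+\varepsilon(\mu_l-i)$ from the chords whose paths start in the block. These amounts are non-negative; for $t=0$ the blocks are single edges and the amounts are zero.

Over the whole block, demand equals supply. A proper initial part with $j\ge1$ edges demands at most $tj/n+\varepsilon n^2=tj/n+1/n$. The chords starting in that part supply $tj/n+S_t(i_l+j)$, which is at least as much. The path of a chord contains all tree edges from its start onward, so the demands can be met from left to right.

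The resulting load in block $l$ is $t/n+\varepsilon\mu_l$. It increases strictly with $l$, so the assignment is balanced. By Lemma 2.4 there are exactly $p$ critical values, all in $[\Lambda+t/n,\ \Lambda+(t+1)/n)$. Values for different $t$ are thus distinct, and those with $t\le n-2$ are less than $\sigma$.

It remains to count zeros. For $t=0$ we have $p=n$. Let $t\ge1$ be an odd multiple of $2^j$, and let $i=an/2^j$ for an integer $0\le a\le2^j$. The condition $\rho(s)<i$ holds for exactly $a$ residues of $s$ modulo $2^j$. So $S_t(i)=0$, and $p\ge2^j$.

For each $j<h$ there are $n/2^{j+1}$ such values of $t$, so these lower bounds add up to $hn/2$. We omit the term for $t=n-1$, which is 1, and apply Lemma 2.2. □

### 5.2 Hierarchies of Bounded Width

For $U\subseteq E$, let $\lambda_M(U)=\operatorname{rk}(U)+\operatorname{rk}(E-U)-n$. This function is symmetric and submodular, and it does not increase when we pass to a minor.

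A *hierarchy* is a rooted tree whose nodes are labeled by non-empty subsets of $E$. The root is $E$, the leaves are singletons, and the children of a node partition it. The hierarchy has *width* at most $k$ if every union $Z$ of children of one node has $\lambda_M(Z)\le k$.

**Lemma 5.1** *If $M$ is representable over $GF(q)$ and has a hierarchy of width at most $k$ and depth $h$, then $F_M$ has at most $m+2kq^{k^2}mh$ breakpoints.*

**Proof.** Take generic costs and fix a representation, writing $\langle A\rangle$ for the linear span of $A$. Let $d$ be critical at time $t$, with maximizers $A^-,A^+$ and layer $D$. Let $U$ be the lowest node containing $D$. If $U$ is a leaf $\{e\}$, then $d=c(e)$, and there are at most $m$ such values. Otherwise $D$ meets at least two children of $U$.

Consider the minor
$$M'=\bigl(M/(A^--U)\bigr)\,|\,(U\cap E_t).$$
For $B\subseteq U\cap E_t$, the quantity $c(B)-d\cdot\operatorname{rk}_{M'}(B)$ differs by a constant from $g_d(B\cup(A^--U))$. Its maximizers are thus $A^-\cap U$ and $A^+\cap U$. So $d$ is a critical value of $M'$, with layer $D$.

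The rank of $B$ in $M'$ is $\dim\langle B\rangle-\dim(\langle B\rangle\cap L)$, where $L=\langle A^--U\rangle\cap\langle U\rangle$. Now $L$ is a subspace of $\langle E-U\rangle\cap\langle U\rangle$, whose dimension is $\lambda_M(U)\le k$. There are at most $q^{k^2}$ such subspaces, and $|U|$ non-empty sets of the form $U\cap E_t$. So at most $q^{k^2}|U|$ different minors $M'$ arise at $U$.

We claim that each $M'$ has at most $2k$ layers that meet two or more children of $U$. By Lemma 2.1(2), its maximizers extend to a chain $\emptyset=C_0\subset\dots\subset C_p=E(M')$ in which every layer is one of the differences $D_j=C_j-C_{j-1}$. Let $M_j=(M'|C_j)/C_{j-1}$. Submodularity gives
$$\operatorname{rk}_{M'}(Z)\ge\sum_j\operatorname{rk}_{M_j}(Z\cap D_j)$$
for all $Z\subseteq E(M')$, with equality for $Z=E(M')$. Therefore
$$\lambda_{M'}(Z)\ge\sum_j\lambda_{M_j}(Z\cap D_j).$$

Select each child of $U$ independently with probability $1/2$, and let $Z$ be the part of $E(M')$ in the selected children. The left side is at most $k$. A layer that meets two children is split with probability at least $1/2$. When it is split, it contributes at least 1 to the right side, by Lemma 2.3. Taking expectations proves the claim.

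The sizes of the internal nodes add up to at most $mh$, and the lemma follows. □

### 5.3 The Classification

A *branch-decomposition* of $M$ is a tree of maximum degree three whose leaves are the elements. The *branch-width* of $M$ is at most $k$ if there is such a tree in which the elements on one side of any edge form a set $U$ with $\lambda_M(U)<k$. We use two results about matroids representable over a fixed finite field.

- For every planar graph, the matroids that do not have it as a minor have bounded branch-width (Geelen, Gerards and Whittle [13]).
- For every fan, the matroids that do not have it as a minor have bounded *branch-depth* (Gollin, Hendrey, Mayhew and Oum [15, Corollary 1.3]). By the definition in [3], branch-depth at most $k$ provides a hierarchy of width and depth at most $k$: root the defining tree at its center.

**Theorem 5.2** *Let $\mathcal M$ be a minor-closed class of matroids representable over a fixed finite field. Let $N(m)$ be the largest number of breakpoints of $F_M$, over all $M\in\mathcal M$ with at most $m$ elements, all non-negative weights, and all positive costs. With constants depending on $\mathcal M$:*

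1. *if $\mathcal M$ omits some fan, then $N(m)=O(m)$;*
2. *if $\mathcal M$ contains every fan but omits some planar graph, then $N(m)=\Theta(m\log m)$;*
3. *if $\mathcal M$ contains every planar graph, then $N(m)=\Omega(m^{3/2})$.*

**Proof.** Part (1) follows from [15] and Lemma 5.1. Part (3) follows from Theorem 3.1, and the lower bound in (2) from Theorem 5.1.

For the upper bound in (2), the members of $\mathcal M$ have branch-width at most some $k$, by [13]. We balance a branch-decomposition in the usual way. A *piece* is a subtree with at most three edges leaving it, so its elements form a set $U$ with $\lambda_M(U)\le3k$.

Starting from the whole tree, split each piece that has more than one node into a chosen node and the components left by deleting that node. If at most two edges leave the piece, choose a centroid. Otherwise choose the median of the three nodes at which the edges leave; each component then has at most two leaving edges. In both cases we obtain at most four pieces, and sizes are halved at least every second round.

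Discarding pieces without elements gives a hierarchy of width at most $12k$ and depth $O(\log m)$. Lemma 5.1 completes the proof. □

In particular, the worst case is $\Theta(m\log m)$ for outerplanar graphs, for series-parallel graphs, and for graphs of treewidth at most any fixed $k\ge2$.

## 6 Conclusions

### 6.1 Summary of Results

The bound $mn$ of Frederickson and Solis-Oba cannot be replaced by a linear bound even for fans, or by a nearly linear bound even for planar graphs. For minor-closed classes over a fixed finite field, these two families are the only obstructions to such bounds. For planar graphs the bound can nevertheless be lowered by a polynomial factor, to $O(mn^{3/4})$.

### 6.2 Directions for Future Research

The main question left open is the exponent of $n$ for planar graphs, which lies between $1/2$ and $3/4$. Our planar example multiplies its costs in every phase, and we do not know the answer for polynomially bounded integer costs. Finally, the proof of Lemma 4.5 depends on planar duality. We do not know whether every proper minor-closed class of graphs has $O(mn^{1-\varepsilon})$ breakpoints for some $\varepsilon>0$.
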